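# Chessboard separation and counting support vectors

Claude

*Autonomous unpublished manuscript*

We study the exact separation, by a support vector machine (SVM) with a Gaussian kernel, of $m$ points drawn uniformly from an $r\times r$ chessboard of unit squares. The board and the kernel width are fixed, and the width is algebraic. The number of support vectors is also the least number of Cholesky pivots from which the exact solution can be computed. We show that this number, divided by $\log m/\log\log m$, has a limit law, and we determine that law.

For odd $r\ge3$ the limit is the constant $4(r-1)$. For even $r$ it is random, and depends on just two data points near each interior corner of the board. The probability of misclassifying an unseen point is asymptotically equal to the fraction of support vectors. The margin has order $1/(m\log m)$, and we find its limit law too.

**CONTENTS**

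1. Introduction
2. The chessboard problem
3. A limit law
4. Locating the support vectors
5. KT conditions at the corners
6. An upper bound
7. A lower bound
8. Unseen points
9. Conclusion

References

## 1. Introduction

This paper concerns the size of the smallest partial Cholesky factor that suffices to train an SVM exactly. Given points $\boldsymbol v_i$ with labels $a_i=\pm1$, and a kernel $\mathcal K$ with reproducing kernel Hilbert space $\mathcal H$, the *standard problem* (SP) of Fletcher and Zanghirati (2010) is

$$
\underset{F\in\mathcal H,\ b,\ h}{\text{maximize}}\quad h\qquad\text{subject to}\quad a_i\big(F(\boldsymbol v_i)+b\big)\ge h\quad(i=1,\dots,m),\qquad\|F\|=1. \tag{1.1}
$$

They solve it with a low-rank factor whose pivots are chosen among the support vectors. On an $8\times8$ chessboard, their Table 6.2 shows that raising $m$ from 1200 to 12000 divides the margin $h$ by about ten, but only raises the number of support vectors from 123 to 173. We ask what law lies behind such figures.

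Let $N$ be the number of support vectors for a uniform sample from an $r\times r$ board of unit squares, with a Gaussian kernel of fixed algebraic width, and put $k=\log m/\log\log m$. We prove that $N/k$ converges in distribution. On the $3\times3$ board the limit is 8. On the $2\times2$ board it is

$$4-\min\{U,U'\},$$

where $U,U'$ are independent and uniform on $[0,1]$. On the $8\times8$ board it has an atom at 28 and a continuous part on $(21,28)$.

Section 2 sets up the problem and Section 3 states the theorem. In Section 4 we show that the support vectors lie very close to the grid lines. Section 5 shows that the margin is decided at the corners, by a quadratic program (QP) of fixed size. Sections 6 and 7 count the support vectors along each line, and Section 8 treats the classification error.

There are several earlier approaches to counting support vectors. Steinwart (2004) shows, for suitably penalized $L_1$ machines with a Gaussian kernel, that their fraction tends to twice the Bayes risk. That risk is zero here. Dietrich, Opper and Sompolinsky (1999) and Hsu, Muthukumar and Xu (2021) let the dimension grow. The closest work known to us is that of Paccolat, Spigler and Wyart (2021), who consider noiseless classes meeting along an interface in fixed dimension. They obtain power laws by scaling arguments, for kernels singular at the origin, and exclude the Gaussian. For the different problem of Gaussian mixture estimation, Jiang (2026) derives polylogarithmic sparsity from low effective dimension and random weights. Our Section 6 is similar in spirit.

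Error bounds governed by $1/(mh^2)$, whose sharp homogeneous form is due to Hanneke and Kontorovich (2026), are uninformative on a chessboard. Garatti and Campi (2022) and Campi and Garatti (2023) relate $N/m$ to the probability that a new point changes the solution. We use their argument in Section 8, but it does not determine $N$. We know of no earlier result giving even the order of $N$ for this problem.

### Notation

We write $L=\log m$, $\ell=\log L$ and $k=L/\ell$. Constants $C$ depend only on the board and the kernel, and may change between occurrences. We write $A\lesssim B$ for $A\le\ell^CB$, and $\tilde O(B)$ for a quantity of modulus $\lesssim B$. The vector of ones is $\boldsymbol e$, distances in the plane use the maximum norm, and $\xi$ is a standard normal variable.

From Section 4 on, estimates about the sample hold with probability tending to one. We often use
$$\ell^{Ck}=m^{o(1)},\qquad d!=m^{d/k+o(1)}\quad(d\le Ck).$$

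## 2. The chessboard problem

Fix $r\ge2$ and a kernel width $\sigma>0$ for which $q=\exp(-1/(2\sigma^2))$ is transcendental. This excludes only countably many $\sigma$, and by Lindemann's theorem it includes every algebraic $\sigma$.

After rescaling, the kernel is $\mathcal K=\mathcal K_1\otimes\mathcal K_1$, where $\mathcal K_1(t,t')=e^{-(t-t')^2/2}$. The board is $\Omega=I^2$, where $I=[0,r/\sigma]$. Define the *nodes* $\gamma_j=j/\sigma$, $1\le j\le r-1$, and put
$$P_1(t)=\prod_j(t-\gamma_j),\qquad P(\boldsymbol v)=P_1(s)P_1(t),\qquad\boldsymbol v=(s,t).$$
The points $\boldsymbol v_i=(s_i,t_i)$ are independent and uniform on $\Omega$, and $a_i=\operatorname{sign}P(\boldsymbol v_i)$.

There are $D=2(r-1)$ grid lines, whose intersections we call *corners*. A corner is *central* if $r$ is even and at least one of its coordinates is $\gamma_{r/2}$. Arguments given for a line $s=\gamma_j$ also apply with $s$ and $t$ exchanged.

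### 2.1. Support vectors and pivots

When both labels occur, (1.1) has a unique solution, with $h>0$. Put $f=(F+b)/h$. The Kuhn–Tucker (KT) conditions provide multipliers $x_i\ge0$ such that

$$
\sum_ix_i=1,\qquad\sum_ix_ia_i=0,\qquad\sum_ix_ia_i\varphi(\boldsymbol v_i)=h\langle F,\varphi\rangle\quad(\varphi\in\mathcal H). \tag{2.1}
$$

Also $a_if(\boldsymbol v_i)\ge1$, with equality if $x_i>0$. The multipliers are unique, since the functions $\mathcal K(\boldsymbol v_i,\cdot)$ are linearly independent. The support vectors are indexed by $\mathcal S=\{i:x_i>0\}$, and $N=|\mathcal S|$.

Solving the SP with a partial Cholesky factor amounts to restricting $F$ to the span of the $\mathcal K(\boldsymbol v_i,\cdot)$ at the pivots. By linear independence, the exact solution is obtained if and only if the pivots include $\mathcal S$. Thus $N$ is the least sufficient number of pivots.

### 2.2. Polynomial approximation

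We have $\mathcal H=\mathcal H_1\otimes\mathcal H_1$, where $\mathcal H_1$ consists of the functions $e^{-t^2/2}\sum\varphi_nt^n$ with finite squared norm $\sum n!\,\varphi_n^2$ (Steinwart, Hush and Scovel 2006). Hence $|\varphi(s,t)|\le\|\varphi\|e^{(\operatorname{Im}s)^2+(\operatorname{Im}t)^2}$ on $\mathbb C^2$.

By Cauchy's estimates, derivatives of any fixed order are at most $C\|\varphi\|$ on $\Omega$. On any fixed disc, the Taylor polynomial of degree $d$ of $\varphi(\gamma_j,\cdot)$, or of $\partial_s\varphi(\gamma_j,\cdot)$, has error at most

$$\|\varphi\|\,(C/d)^{d/2}, \tag{2.2}$$

and so does its derivative.

The expansion $e^{t^2/2}=\sum t^n\,\mathbb E\xi^n/n!$ has the property that $\sum_{n\le d}(\mathbb E\xi^n)^2/n!$ is of exact order $\sqrt d$. Truncating it at degree $L$ in each variable gives $\omega\in\mathcal H$ with

$$\|\omega\|^2\le CL,\qquad|\omega-1|\le(C/L)^{L/2}\ \text{ on }\Omega. \tag{2.3}$$

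We also use four classical inequalities (Borwein and Erdélyi 1995). Here norms are suprema, over $[-1,1]$ for a polynomial $p$ of degree $d$.

- *Bernstein:* $\|\hat p'\|\le d\|\hat p\|$ for a trigonometric polynomial $\hat p$ of degree $d$.
- *Schur:* $\|p\|\le(d+1)\|p\sqrt{1-t^2}\|$.
- *Markov:* $\|p'\|\le d^2\|p\|$.
- *The ellipse bound:* $|p|\le\|p\|e^{Cd\sqrt\tau}$ at complex distance $\tau$ from $[-1,1]$.

### 2.3. Interpolation on the grid

Let $K_\gamma=(\mathcal K_1(\gamma_j,\gamma_l))$, and define
$$u_j=\sum_l(K_\gamma^{-1})_{jl}\mathcal K_1(\gamma_l,\cdot),\qquad\Pi\varphi=\sum_j\varphi(\gamma_j)u_j,\qquad\boldsymbol\alpha=K_\gamma^{-1}\boldsymbol e.$$
Then $u_j(\gamma_l)=\delta_{jl}$. The operator $R=(\mathrm{Id}-\Pi)\otimes(\mathrm{Id}-\Pi)$ is the remainder in the blending interpolation of Gordon (1971). It acts on all functions on $\Omega$. On $\mathcal H$ it is the orthogonal projection onto the functions vanishing on the grid. We can therefore define entire functions $\kappa$ and $\beta$ by

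$$\big(R\mathcal K(\boldsymbol v',\cdot)\big)(\boldsymbol v)=P(\boldsymbol v)P(\boldsymbol v')\kappa(\boldsymbol v,\boldsymbol v'),\qquad R1=P\beta. \tag{2.4}$$

Let $M=(\kappa(c,c'))$, indexed by the corners.

**Lemma 2.1.** The function $\kappa$ is positive on $\Omega^2$, and $M$ is positive definite. No $\alpha_j$ is zero. At a corner, $\beta(c)=0$ if and only if $c$ is central.

*Proof.* The kernel of $\mathrm{Id}-\Pi$ at $(t,t')$ is a Schur complement. Up to a positive factor it equals $\det(e^{y_jy'_l})$, where $\boldsymbol y=(\gamma_1,\dots,\gamma_{r-1},t)$ and $\boldsymbol y'=(\gamma_1,\dots,\gamma_{r-1},t')$. The quotient of this determinant by $\prod_{j<l}(y_l-y_j)(y'_l-y'_j)$ is a positive constant times
$$\int\exp\operatorname{tr}\big(\operatorname{diag}(\boldsymbol y)\,W\operatorname{diag}(\boldsymbol y')\,W^*\big)\,dW,$$
taken over the unitary group (Itzykson and Zuber 1980). Hence $\kappa>0$.

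The matrix $M$ is the Gram matrix of the functionals $\varphi\mapsto(\varphi/P)(c)$ on $R\mathcal H$. They are independent, because $R\mathcal H$ contains every polynomial multiple of $\varphi_0=e^{-(s^2+t^2)/2}P$.

Both $\alpha_j$ and
$$\sigma(\Pi1)'(\gamma_j)=\sum_l(l-j)q^{(l-j)^2}\alpha_l$$
are rational functions of $q$ over $\mathbb Q$. So they vanish only if they vanish identically. As $q\to0$ we have $\alpha_j\to1$.

By the Neumann series, the displayed quantity is a sum over walks $j=j_0,j_1,\dots,j_n$ in $\{1,\dots,r-1\}$, with $n\ge1$ non-zero steps and weights
$$(-1)^{n-1}(j_1-j)\,q^{\sum(j_i-j_{i-1})^2}.$$
By symmetry take $j\le r/2$. Walks confined to $\{1,\dots,2j-1\}$ cancel under reflection about $j$. If $j=r/2$ there are no others. Otherwise the unique remaining walk of least exponent is $j,j+1,\dots,2j$, and the sum is $\pm q^j+O(q^{j+1})$. Finally, $\beta(\gamma_j,\gamma_l)$ is a non-zero multiple of $(\Pi1)'(\gamma_j)(\Pi1)'(\gamma_l)$. □

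## 3. A limit law

Attach independent random variables $E_c$ to the corners, where $E_c$ is the sum of two independent exponential variables of mean $\frac12|\Omega|\,|\partial_s\partial_tP(c)|$. Let $\boldsymbol\lambda$ solve

$$\underset{\boldsymbol\lambda\ge\boldsymbol0}{\text{minimize}}\quad\tfrac12\boldsymbol\lambda^TM\boldsymbol\lambda-\sum_c\lambda_c/E_c, \tag{3.1}$$

and let $\mathcal A_\infty=\{c:\lambda_c>0\}$, which is non-empty. Put $\Theta=0$ if $\mathcal A_\infty$ contains a non-central corner. Otherwise let $\Theta$ be the least of $2|\mathcal A_\infty|$ further independent variables, uniform on $[0,\frac12]$. Let $\mathrm{err}$ be the fraction of $\Omega$ on which $f$ and $P$ have different signs.

**Theorem 3.1.** Under the assumptions of Section 2, as $m\to\infty$,

$$\Big(\frac Nk,\ mLh\Big)\longrightarrow\Big(D(2-\Theta),\ \frac1{2\sqrt{\boldsymbol\lambda^TM\boldsymbol\lambda}}\Big)$$

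in distribution. Moreover, $m\cdot\mathrm{err}/N\to1$ in probability.

**Remark 3.2.** For odd $r$ we have $\Theta=0$. For $r=2$ the only corner is central, so $2\Theta$ has the law of $\min\{U,U'\}$. In general $\mathcal A_\infty=\{c\}$ whenever $E_c$ is small enough relative to the other variables, because $M$ has positive entries. Hence $0<\mathbb P(\Theta=0)<1$ for even $r\ge4$. This gives the examples in Section 1.

The proof occupies Sections 4–8.

## 4. Locating the support vectors

### 4.1. The sample near the grid

Put $\delta=L^{-20}$. The *box* of a corner $c$ is $\{|\boldsymbol v-c|\le\delta\}$. The *strip* of the line $s=\gamma_j$ consists of the points of $\Omega$ for which $|s-\gamma_j|\le L^{24}/m$ and $t$ is farther than $\delta$ from every node. For large $m$ the boxes and strips are disjoint, and cover $\{|P|\le L^3/m\}$.

Let $\boldsymbol v_c^\pm$ be the data point with label $\pm1$ that has least $|P|$ in the box of $c=(s_c,t_c)$. Put
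$$\hat E_c=mL\big(|P(\boldsymbol v_c^+)|+|P(\boldsymbol v_c^-)|\big),\qquad\bar\rho=\max_{c,\pm}|\boldsymbol v_c^\pm-c|.$$

**Lemma 4.1.**

1. The variables $mL|P(\boldsymbol v_c^\pm)|$ and $-\log_m|s_c^\pm-s_c|$ converge jointly to independent variables. The former limits are exponential with mean $\frac12|\Omega||\partial_s\partial_tP(c)|$, and the latter are uniform on $[0,1]$.
2. Outside the boxes, $|P(\boldsymbol v_i)|\ge1/(m\ell^2)$.
3. The values $|P(\boldsymbol v_i)|$ not exceeding $L^3/m$ are at least $L^{-6}/m$ apart.
4. Each strip contains at most $L^{25}$ data points, whose coordinates along the strip are at least $L^{-51}$ apart.
5. For any fixed $C_0$, the number of data points in the strips satisfying
$$|P(\boldsymbol v)|\le\frac{\ell^{C_0}L}{m\sqrt{\operatorname{dist}(\boldsymbol v,\partial\Omega)}} \tag{4.1}$$
is $\lesssim L$.

*Proof.* In a box, $P=\partial_s\partial_tP(c)(s-s_c)(t-t_c)(1+O(\delta))$. Consider the part having a given label, with $mL|P|\le z$ and $-\log_m|s-s_c|\in[u,u']\subset[0,1]$. Its area is
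$$\frac{(2+o(1))\,z(u'-u)}{m|\partial_s\partial_tP(c)|}.$$
Poisson approximation gives (1).

The other claims follow from first moments. For small $\tau$, the part of $\{|P|\le\tau\}$ outside the boxes has area at most $C\tau\ell$, which gives (2). The density of $|P|$ at $\tau$ is at most $C\log(1/\tau)$, so the expected number of pairs violating (3) is $O(1/L)$. In (4), the expected numbers of points and of close pairs are $O(L^{24})$ and $O(L^{-3})$. For (5), the integral of $|P_1(t)|^{-1}\operatorname{dist}(t,\partial I)^{-1/2}$ along a strip is $O(\ell)$. □

The exponents of $|s_c^\pm-s_c|$ and $|t_c^\pm-t_c|$ in (1) add up to $1+o(1)$. Consequently $|\boldsymbol v_c^\pm-c|\ge m^{-1/2}$, and $-\log_m\bar\rho$ has a positive limit in distribution. In particular,

$$\bar\rho\,m^{o(1)}\to0\quad\text{in probability}. \tag{4.2}$$

### 4.2. The classification function

Since $\varphi_0$ separates the data, Lemma 4.1(1,2) gives $h\gtrsim1/(mL)$. Hence $|\nabla f|\lesssim mL$ on $\Omega$. On the grid, much more is true.

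**Lemma 4.2.** The function $g=f-Rf$ satisfies
$$|g(\boldsymbol v)|\lesssim\min\big\{L^3,\ L^2\operatorname{dist}(\boldsymbol v,\partial\Omega)^{-1/2}\big\},\qquad|\nabla g|\lesssim L^5.$$

*Proof.* We have $g=(\Pi\otimes\mathrm{Id}+\mathrm{Id}\otimes\Pi-\Pi\otimes\Pi)f$, so it suffices to bound $f$ and its derivative along the lines. By (2.2), $f(\gamma_j,\cdot)$ and its derivative are within $1/m$ of $p$ and $p'$, for a polynomial $p$ of degree at most $L$.

Substitute $t=\frac12|I|(1+\cos\zeta)$, and put $\hat p(\zeta)=p(t)\sin\zeta$. Divide $[0,\pi]$ into $\lceil20L\rceil$ equal arcs. An arc on which the largest sine is $\tau$ corresponds to a $t$-interval of length at least $\tau/(CL)$. Over this interval take the rectangle $|s-\gamma_j|\le\ell^2L/(m\tau)$.

Each label is missing from the rectangle with probability at most $e^{-\ell^2/C}$. Thus all the rectangles contain both labels, and hence a zero of $f$. The gradient bound then gives $|\hat p|\lesssim L^2$ somewhere on every arc. By Bernstein's inequality, $\hat p$ varies on an arc by at most half its supremum, so $|\hat p|\lesssim L^2$ everywhere. The inequalities of Schur and Markov give the other two bounds. □

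Put $z_i=x_i|P(\boldsymbol v_i)|/h$. Equations (2.1) and (2.4) give

$$f=\frac{PQ}h+g,\qquad Q=\sum_iz_i\kappa(\boldsymbol v_i,\cdot)+b\beta. \tag{4.3}$$

Taking $\varphi=\varphi_0$ in (2.1) shows that $\sum z_i\le C$. Also $|b|\le1$, because $F+b$ changes sign. Hence $Q$ and $\nabla Q$ are bounded by $C$, and at each corner

$$2\le f(\boldsymbol v_c^+)-f(\boldsymbol v_c^-)=\big(Q(c)+O(\bar\rho)\big)\frac{\hat E_c}{mLh}+\tilde O(L^5\bar\rho). \tag{4.4}$$

It follows that $1\lesssim mLh\lesssim1$ and $Q(c)\gtrsim1$.

Next, $f(\gamma_j,\cdot)$ is within 1 of its Taylor polynomial of degree $\lceil3k\rceil$, both on $I$ and on the unit disc. Since $f=g$ on the grid, Lemma 4.2 and the ellipse bound show that it is at most $m^{o(1)}$ on that disc. Write $e^{t^2/2}F(\gamma_j,t)=\sum F_nt^n$. From $F=hf-b$ and Cauchy's estimate we obtain, uniformly in $n$,

$$F_n=-b\,\mathbb E\xi^n/n!+O(m^{-1+o(1)}). \tag{4.5}$$

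Now $\sum_{n\le k}n!F_n^2\le1$ yields $|b|\le Ck^{-1/4}$. Together with $Q(c)\gtrsim1$, this gives $\sum z_i\gtrsim1$. By the positivity of $\kappa$, we have proved

$$|b|\lesssim L^{-1/4},\qquad Q\gtrsim1\ \text{ throughout }\Omega. \tag{4.6}$$

**Lemma 4.3.** Every point of $\Omega$ with $|f|\le1$ satisfies $|P|\le L^3/m$, and also (4.1) for a suitable $C_0$. The only possible support vectors in a box are $\boldsymbol v_c^\pm$. In a strip, the derivative of $f$ normal to the line has modulus at least $m\delta$.

*Proof.* The first and last claims follow from (4.3), (4.6) and Lemma 4.2. Suppose that $\boldsymbol v\ne\boldsymbol v_c^a$ is a support vector with label $a$ in the box of $c$. In $af(\boldsymbol v)-af(\boldsymbol v_c^a)$, the change in $|P|$ contributes $\gtrsim L^{-5}$, by Lemma 4.1(3). The changes in $Q$ and $g$ contribute $\tilde O(L^5\delta)$. Hence $af(\boldsymbol v_c^a)<1$, which is impossible. □

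## 5. KT conditions at the corners

Let $\mathcal W$ index the support vectors in the strips. Let $\mathcal A$ be the set of corners at which both $\boldsymbol v_c^+$ and $\boldsymbol v_c^-$ are support vectors. Denote the multipliers of $\boldsymbol v_c^\pm$ by $x_c^\pm$, and the sum of their two values $z_i$ by $z_c$. Put
$$X=\sum_{\mathcal W}x_i,\qquad Y=\sum_{\mathcal W}z_i,\qquad\mu_c=x_c^+-x_c^-,$$
$$\rho=\max_{c\in\mathcal A,\pm}|\boldsymbol v_c^\pm-c|,\qquad\Delta=\sum_{c,\pm}x_c^\pm|\boldsymbol v_c^\pm-c|,$$
with $\rho=0$ if $\mathcal A$ is empty. Lemma 4.1(2) gives $X\lesssim Y/L\lesssim1/L$.

For $c=(\gamma_j,\gamma_l)$ let $u_c=u_j\otimes u_l$. Using these functions in (2.1) gives $\sum|\mu_c|\le C(h+X+\Delta)$. For $c\notin\mathcal A$ we have $x_c^++x_c^-=|\mu_c|$, so $\Delta\le\rho+\bar\rho\sum|\mu_c|$. If $\mathcal A$ were empty, these bounds would give $\sum x_i=o(1)$. Thus $\mathcal A\ne\emptyset$ and $\rho\ge m^{-1/2}\ge h$, and so

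$$\sum_c|\mu_c|\le C(X+\rho),\qquad\Delta\le C(\rho+\bar\rho X). \tag{5.1}$$

Now let $G=F-RF$ and $T=\sum z_i\beta(\boldsymbol v_i)$. Since $G=hg-b+bP\beta$, taking $\varphi=G$ in (2.1) gives
$$\|G\|^2=\sum_ix_ia_ig(\boldsymbol v_i)+bT.$$
A term with $i\in\mathcal W$ equals $x_i-z_iQ(\boldsymbol v_i)$. The boxes contribute $\sum\mu_cg(c)+\tilde O(L^5\Delta)$. Here $|g(c)|\lesssim1$, by (4.3) and the constraints at $\boldsymbol v_c^\pm$. Using (4.6), (5.1) and $X\lesssim Y/L$, we obtain

$$\|G\|^2+\ell^{-C}Y\le bT+L^6\rho. \tag{5.2}$$

As $|T|\le C$, it follows that $\|G\|^2+Y\lesssim L^{-1/4}$. Moreover, $z_c\lesssim|\mu_c|\lesssim Y+\rho$ for $c\notin\mathcal A$. Therefore

$$T=\sum_{c\in\mathcal A}z_c\beta(c)+\tilde O\big(L^{-1/4}|T|+L^6\rho\big). \tag{5.3}$$

Similarly, from (4.3) and $1=\|RF\|^2+\|G\|^2$,

$$Q(c)=\sum_{c'\in\mathcal A}M_{cc'}z_{c'}+\tilde O(L^{-1/4}),\qquad1=\sum_{c,c'\in\mathcal A}M_{cc'}z_cz_{c'}+\tilde O(L^{-1/4}). \tag{5.4}$$

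We say that we are in the *central case* if every corner in $\mathcal A$ is central, and then put $\theta=-\log_m\rho$. In the *non-central case* we put $\theta=0$. Always $0\le\theta\le\frac12$.

**Lemma 5.1.** The pair $(\theta,mLh)$ converges in distribution to $\big(\Theta,\frac12(\boldsymbol\lambda^TM\boldsymbol\lambda)^{-1/2}\big)$. For $c\in\mathcal A$ we have $x_c^\pm\gtrsim1$. In the non-central case, $|T|\gtrsim1$.

*Proof.* For a non-empty set $\mathcal B$ of corners, let $\boldsymbol\lambda^{\mathcal B}$ be supported on $\mathcal B$ and solve $(M\boldsymbol\lambda^{\mathcal B})_c=1/\hat E_c$ for $c\in\mathcal B$. Consider
$$\lambda_c^{\mathcal B}\quad(c\in\mathcal B),\qquad(M\boldsymbol\lambda^{\mathcal B})_c-1/\hat E_c\quad(c\notin\mathcal B),\qquad\sum_c\beta(c)\lambda_c^{\mathcal B},$$
the last only when $\mathcal B$ contains a non-central corner. By Lemma 2.1 these are finitely many non-zero linear forms in the vector $(1/\hat E_c)$. The limit law of that vector has a density, so all the forms exceed $1/\ell$ in modulus.

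Equality holds in (4.4) for $c\in\mathcal A$. With (5.4), this gives
$$z_c=2mLh\,\lambda_c^{\mathcal A}+\tilde O(L^{-1/4})\qquad(c\in\mathcal A).$$
Now use $z_c\ge0$, and (4.4) for $c\notin\mathcal A$. For $\mathcal B=\mathcal A$, the forms of the first two kinds are at least $-\ell^CL^{-1/4}$, and hence positive. Thus $\boldsymbol\lambda^{\mathcal A}$ solves (3.1) with $\hat E_c$ in place of $E_c$, and its support is $\mathcal A$.

The support is locally constant where the forms do not vanish. Convergence therefore follows from (5.4) and Lemma 4.1(1), since $\min\{U,1-U\}$ is uniform on $[0,\frac12]$.

For $c\in\mathcal A$ we have $1\lesssim z_c\lesssim x_c^++x_c^-$ and $|\mu_c|\lesssim1/L$, which bounds the multipliers. The form of the third kind and (5.3) bound $T$. □

**Lemma 5.2.** In both cases, $\|G\|+|b|\le m^{-\theta/2+o(1)}$. In the central case, $X+\Delta\le L^7\rho$. In the non-central case, $|b|\gtrsim1/L$.

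*Proof.* In the central case (5.3) gives $|T|\lesssim L^6\rho$. Then (5.2) gives $\|G\|^2+Y\lesssim L^6\rho$. The claims follow from (5.1) and $b=hg(c)-G(c)$.

In the non-central case the first claim is trivial. By (2.3), $1-P\beta$ differs from $\omega-R\omega$ on $\Omega$ by $O(m^{-3})$. Hence (2.1) gives $T=-\langle G,\omega\rangle+O(1/m)$. Since $|T|\gtrsim1$, we obtain $\|G\|^2\gtrsim1/L$, and (5.2) yields $|b|\gtrsim1/L$. □

## 6. An upper bound

Along a line, the support vectors lie near curves described by few parameters. A random sample cannot fit such curves at many more points than there are parameters.

**Lemma 6.1.** The following holds simultaneously for all integers $d\in[\sqrt L,L]$ and all polynomials $p$ of degree at most $d$. Fewer than $n_d=\lceil(1+\ell^{-1/2})d\rceil$ support vectors in the strip of $s=\gamma_j$ satisfy
$$|f(\gamma_j,t_i)-p(t_i)|\le e^{-\ell^2}.$$

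*Proof.* Put $y_i=m(s_i-\gamma_j)$ and $J(t)=\partial_sf(\gamma_j,t)/m$. At a support vector in the strip,
$$a_i=f(\gamma_j,t_i)+y_iJ(t_i)+O(L^C/m),\qquad|J(t_i)|\ge\delta.$$
Truncate the Taylor series of $J$ at degree $\lfloor\ell^2\rfloor$. Its coefficients are $\tilde O(L)$, and we round them to multiples of $e^{-\ell^3}$. By (2.2), the result $\tilde J$ is within $e^{-\ell^2}$ of $J$ on $I$. It belongs to a fixed list of $e^{C\ell^5}$ polynomials. The points to be counted satisfy

$$\Big|y_i-\frac{a_i-p(t_i)}{\tilde J(t_i)}\Big|\le L^Ce^{-\ell^2}. \tag{6.1}$$

Condition on which points lie in the strip, on their $t_i$, and on the signs of their $y_i$. The labels are then fixed, and the $y_i$ are independent with densities at most 1.

Fix $d$, $\tilde J$ and $n_d$ indices. As $p$ varies, the vector of fractions in (6.1) stays in a fixed subspace of dimension $d'\le d+2$. Choose $d'$ coordinates giving a minor of largest modulus in a basis matrix. On the subspace, every other coordinate is a combination of these with coefficients in $[-1,1]$. Given the chosen $y_i$, each remaining one is therefore confined to an interval of length $e^{-\ell^2/2}$.

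By Lemma 4.1(4), the probability that (6.1) holds for some choice is at most
$$\sum_de^{C\ell^5}L^{25n_d}e^{-\ell^2(n_d-d-2)/2}=o(1).\qquad\square$$

**Corollary 6.2.** Each strip contains at most $(2-\theta+o(1))k$ support vectors. For any set of them, and any $t\in I$ at distance at least $L^{-51}$ from all their coordinates $t_i$,

$$\prod_i|t-t_i|\ge m^{-o(1)}. \tag{6.2}$$

*Proof.* On the line, $f=(G+b)/h$. For fixed $\varepsilon>0$, (2.2) and Lemma 5.2 show that its Taylor polynomial of degree $\lceil(2-\theta+\varepsilon)k\rceil$ has error at most $m^{-\varepsilon/2+o(1)}$. Lemma 6.1 gives the count.

By the ellipse bound, the polynomial $p$ of Lemma 4.2 is at most $L^4e^{CL/\ell^4}$ within complex distance $2\ell^{-8}$ of $I$. Its Taylor polynomial at $t$, of degree $\lfloor L/\ell^3\rfloor$, therefore approximates $f(\gamma_j,\cdot)$ to within $e^{-\ell^2}$ at distance up to $\ell^{-8}$ from $t$. By Lemma 6.1, at most $2L/\ell^3$ of the $t_i$ are that close to $t$. The product is thus at least $\ell^{-24k}L^{-102L/\ell^3}=m^{-o(1)}$. □

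## 7. A lower bound

### 7.1. The role of the displacement

The function $F$ has to cancel the displacement $b$ on every line, and we show that this requires many Gaussians.

Let $p$ be monic of degree $d\le2k$, with all its zeros in $I$. Its coefficients are at most $m^{o(1)}$. Take $\varphi=u_j(s)e^{-t^2/2}p(t)$ in (2.1), and evaluate the scalar product using (4.5). This gives

$$\sum_ix_ia_iu_j(s_i)e^{-t_i^2/2}p(t_i)=-hb\,\alpha_j\,\mathbb Ep(\xi)+O\big(d!\,m^{-2+o(1)}\big). \tag{7.1}$$

Always $|\mathbb Ep(\xi)|\le m^{o(1)}\sqrt{d!}$. If $d\ge k$ is even, then $p(\xi)\ge(\xi/2)^d$ for $|\xi|\ge2|I|$, and hence

$$\mathbb Ep(\xi)\ge2^{-d}\mathbb E\xi^d-C^d\ge m^{-o(1)}\sqrt{d!}. \tag{7.2}$$

**Lemma 7.1.** If $|b|\ge m^{-\theta/2-o(1)}$, then every strip contains at least $(2-\theta-o(1))k$ support vectors.

*Proof.* Suppose that the strip of $s=\gamma_j$ contains fewer than $(2-\theta-2\varepsilon)k$, where $0<\varepsilon<\frac14$ is fixed. Choose an even $d=(2-\theta-\varepsilon)k+O(1)$. Let $p$ vanish at the nodes, and at the $t_i$ of all support vectors in this strip and in the boxes on this line. Put the remaining zeros at 0.

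A surviving term on the left of (7.1) either comes from a horizontal strip, where $|P_1(t_i)|\le L^C/m$, or satisfies $|u_j(s_i)P_1(t_i)|\le C|P(\boldsymbol v_i)|\le CL^3/m$. So the left side is $O(m^{-1+o(1)})$.

On the right, the first term has modulus at least $m^{-\theta-\varepsilon/2-o(1)}$, by (7.2) and Lemma 2.1. The second is $O(m^{-\theta-\varepsilon+o(1)})$. Since $\theta+\varepsilon/2<1$, this is a contradiction. □

Lemma 5.2 supplies the hypothesis in the non-central case.

### 7.2. The central case

Here we must exclude an accidental cancellation in $b$. We first find one line with the required number of support vectors, without using a lower bound on $b$.

**Lemma 7.2.** In the central case, some strip contains at least $(2-\theta-o(1))k$ support vectors.

*Proof.* Exchanging coordinates if necessary, let $\rho=|t^*-\gamma_l|$, where $\boldsymbol v^*$ is one of the two support vectors at $(\gamma_j,\gamma_l)\in\mathcal A$. Let $\boldsymbol v'$ be the other. The limiting exponents in Lemma 4.1(1) are almost surely distinct, so $|t^*-t'|\ge\rho/2$.

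Let the zeros of $p$ be $t'$, the nodes other than $\gamma_l$, and the $t_i$ of the support vectors in the strip of $s=\gamma_j$ and in the other boxes on that line. Suppose that its degree is at most $(2-\theta-\varepsilon)k$.

By Lemma 5.1 and (6.2), the term of $\boldsymbol v^*$ in (7.1) has modulus at least $\rho\,m^{-o(1)}$. Every node is within $\bar\rho$ of a zero of $p$, and $u_j$ vanishes at the other nodes. Hence the other strips contribute at most $X\bar\rho\,m^{o(1)}$, and the boxes off the line at most $\Delta\bar\rho\,m^{o(1)}$. By Lemma 5.2 and (4.2), both are negligible in comparison.

The left side of (7.1) thus has modulus at least $m^{-\theta-o(1)}$. By Lemma 5.2 the right side is $O(m^{-\theta-\varepsilon/2+o(1)})$, a contradiction. □

**Lemma 7.3.** In the central case, $|b|\ge m^{-\theta/2-o(1)}$.

*Proof.* We show that $b/h$ has a large derivative with respect to the position of one support vector, and then that it is unlikely to be much smaller than this derivative. Write $K_{\mathcal S}$ for the kernel matrix on $\mathcal S$.

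*Step 1: conditioning.* There are at most $Ck$ support vectors. They are at least $L^{-51}$ apart, except for pairs in one box, which are at least $m^{-2}$ apart. For $i\in\mathcal S$, multiply $e^{-(s^2+t^2)/2}$ by affine functions that equal 1 at $\boldsymbol v_i$ and vanish at each other support vector in turn. Choosing them with least gradient gives a function of norm at most $m^C$. Hence $\|K_{\mathcal S}^{-1}\|\le m^C$.

Let $\boldsymbol\eta=K_{\mathcal S}^{-1}\boldsymbol e$ and $\psi=\sum\eta_i\mathcal K(\boldsymbol v_i,\cdot)$. This is the function of least norm equal to 1 at all support vectors. By (2.3), $\omega$ can be corrected to such a function at negligible cost in norm. So
$$1\le\boldsymbol e^T\boldsymbol\eta=\|\psi\|^2\le CL.$$

*Step 2: a large coefficient.* Let $B=\max_{\mathcal W}|\eta_i|$. We claim that

$$B\ge m^{1-\theta/2-o(1)}. \tag{7.3}$$

Let $\eta_c^\pm$ be the coefficient at $\boldsymbol v_c^\pm$, taken as zero if that point is not a support vector. Put
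$$B'=\max|\eta_c^\pm|,\qquad B''=\max|\eta_c^++\eta_c^-|,\qquad\Delta'=\sum|\eta_c^\pm|\,|\boldsymbol v_c^\pm-c|.$$
Then $\Delta'\le C(\rho B'+\bar\rho B'')$. The scalar products of $\psi$ with the fixed functions $u_c,\,Pu_c\in\mathcal H$ give
$$B''\le L^C(1+B+\Delta'),\qquad m\,|\eta_c^+P(\boldsymbol v_c^+)+\eta_c^-P(\boldsymbol v_c^-)|\le L^C(m+B+\bar\rho B').$$
The numbers $P(\boldsymbol v_c^\pm)$ have opposite signs and moduli $\gtrsim1/(mL)$. Solving for $\eta_c^\pm$ and using (4.2), we obtain

$$B'\le L^C(m+B),\qquad B''+\Delta'\le L^C(B+m\rho). \tag{7.4}$$

On the line supplied by Lemma 7.2, consider
$$\Psi(t)=e^{t^2/2}\psi(\gamma_j,t)=\sum_i\eta_i\mathcal K_1(s_i,\gamma_j)e^{-t_i^2/2}e^{tt_i}.$$
Take an even $d=(2-\theta-\varepsilon)k+O(1)$. In $\Psi^{(d)}(t)$, the factor multiplying $\eta_i$ is bounded by $C^d$, and so is its gradient with respect to $\boldsymbol v_i$. Hence (7.4) gives $|\Psi^{(d)}|\le m^{o(1)}(B+m\rho)$ on $I$.

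Choose $d+1$ support vectors in this strip. At each, $\Psi(t_i)=e^{t_i^2/2}+O(L^C/m)$. The $d$th derivative of $e^{t^2/2}$ is at least $\mathbb E\xi^d$. By (6.2), the divided difference of $\Psi$ at these points is therefore at least
$$\mathbb E\xi^d/d!-m^{-1+o(1)}\ge m^{-o(1)}/\sqrt{d!}.$$
It is also at most $\max_I|\Psi^{(d)}|/d!$. As $\varepsilon$ is arbitrary, $B+m\rho\ge m^{1-\theta/2-o(1)}$. The term $m\rho=m^{1-\theta}$ is negligible by (4.2), and (7.3) follows.

*Step 3: sensitivity.* For any index set $\mathcal T$ define
$$\bar b_{\mathcal T}=\frac{\boldsymbol e^TK_{\mathcal T}^{-1}\boldsymbol a_{\mathcal T}}{\boldsymbol e^TK_{\mathcal T}^{-1}\boldsymbol e}.$$
The vector $\boldsymbol w=(x_ia_i/h^2)_{i\in\mathcal S}$ satisfies $K_{\mathcal S}\boldsymbol w+(b/h)\boldsymbol e=\boldsymbol a_{\mathcal S}$ and $\boldsymbol e^T\boldsymbol w=0$. Thus $\bar b_{\mathcal S}=b/h$.

Choose $i\in\mathcal W$ with $|\eta_i|=B$, say in a vertical strip, and let $y_i$ be as in Lemma 6.1. Differentiating this linear system with the index set held fixed gives
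$$\frac{\partial\bar b_{\mathcal S}}{\partial y_i}=-\frac{\eta_i\,\partial_sf(\boldsymbol v_i)+w_i\,\partial_s\psi(\boldsymbol v_i)}{m\|\psi\|^2}.$$
By (7.3) and Lemma 4.3, the first term in the numerator has modulus at least $m^{2-\theta/2-o(1)}$. The second is $O(m^{2-\theta+o(1)})$, because $x_i\le X\le L^7\rho$. Hence

$$|\partial\bar b_{\mathcal S}/\partial y_i|\ge m^{1-\theta/2-o(1)}. \tag{7.5}$$

*Step 4: cancellation is unlikely.* Call a data point a *candidate* if it lies in a strip and satisfies (4.1). Condition on all the other data points, and on the index, strip, side of the line and coordinate along the line of each candidate. The scaled normal coordinates $y_i$ of the candidates are then independent, with densities at most 1 on $|y|\le L^{24}$.

Consider pairs $(\mathcal T,i)$, where $\mathcal T$ consists of at most $Ck$ candidates and points $\boldsymbol v_c^\pm$, and $i\in\mathcal T$ is a candidate. By Lemma 4.1(5), there are at most $\ell^{Ck}=m^{o(1)}$ such pairs. By Lemma 4.3 they include the pair in Step 3.

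Fix a pair, all coordinates except $y=y_i$, and $\varepsilon\in(0,1)$. Call $y$ *bad* if $K_{\mathcal T}^{-1}$ obeys the bound of Step 1 and
$$|\bar b'_{\mathcal T}(y)|\ge\max\{1,\ m^\varepsilon|\bar b_{\mathcal T}(y)|\}.$$
We show that the bad values have measure $O(m^{-\varepsilon})$.

If there is a bad value, the fixed matrix $K_{\mathcal T\setminus i}^{-1}$ has norm at most $m^C$. Multiply the numerator and denominator of $\bar b_{\mathcal T}$ by the Schur complement $\det K_{\mathcal T}/\det K_{\mathcal T\setminus i}$. By block inversion, both become polynomials of degree at most 2 in the entries $\mathcal K(\boldsymbol v_i,\boldsymbol v_{i'})$, with coefficients at most $m^C$. They are therefore entire in $y$, and bounded by $m^C$ for $|y|\le m$. At a bad value the denominator is at least $m^{-C}$.

Replace both by their Taylor polynomials of a sufficiently large fixed degree $n$. At every bad value, this changes the quotient and its derivative by at most $1/m$. The new quotient $\tilde b$ thus satisfies $|\tilde b'|\ge m^\varepsilon|\tilde b|/4$ and $\tilde b'\ne0$ there. But $\tilde b'/\tilde b$ is a sum of at most $2n$ terms $\pm1/(y-y_0)$. Every bad value is consequently within $8nm^{-\varepsilon}$ of one of $2n$ points, as required.

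Summing over the pairs, the probability that any of them has a bad value is $m^{-\varepsilon+o(1)}$. Hence (7.5) gives $|b/h|\ge m^{1-\theta/2-\varepsilon-o(1)}$, and $\varepsilon$ is arbitrary. □

Lemma 7.1 now applies in both cases. The boxes hold a bounded number of support vectors, so with Corollary 6.2 we have

$$N=D\,(2-\theta+o(1))\,k. \tag{7.6}$$

Together with Lemma 5.1, this proves the first assertion of Theorem 3.1.

## 8. Unseen points

Let $V$ be the fraction of $\Omega$ on which $f\operatorname{sign}P<1$. We first show that $mV/N\to1$, by comparing different sample sizes as in Garatti and Campi (2022).

Let $\nu_n$ be the law of $V$ for a sample of size $n$, restricted to the event that both labels occur and all $n$ points are support vectors. A sample of size $m'\ge n$ has support set $\{1,\dots,n\}$ exactly when its first $n$ points have this property and the others satisfy the resulting constraints. For that sample, therefore,
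$$\mathbb P(N=n,\ V\in du)=\binom{m'}n(1-u)^{m'-n}\nu_n(du).$$
The right side has total mass at most 1 for every $m'$.

Fix $\tau>1$ and take $m'=\lfloor m/\tau\rfloor$. For the sample of size $m$, and $n\le L$, it follows that
$$\mathbb P\Big(N=n,\ V\ge\frac{\tau n}m\Big)\le\frac{\binom mn}{\binom{m'}n}\Big(1-\frac{\tau n}m\Big)^{m-m'}=(1+o(1))\big(\tau e^{1-\tau}\big)^n.$$
For $0<\tau<1$ the same bound holds for $V\le\tau n/m$. By (7.6) we need only sum over $k\le n\le L$. Since $\tau e^{1-\tau}<1$, we obtain $mV/N\to1$ in probability.

The difference $V-\mathrm{err}$ is non-negative, and at most the fraction of $\Omega$ on which $|f|\le1$. Discard the squares of half-side $m^{-1/2}$ about the corners, whose area is $O(1/m)$. At any remaining point with $|f|\le1$, we may suppose by symmetry that $s$ is at least as close to a node as $t$ is. Then $t$ is at least $m^{-1/2}$ from the nodes, and $|s-\gamma_j|\le m^{-1/3}$ for some $j$, by Lemma 4.3.

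On each such horizontal segment, (4.3), (4.6) and Lemma 4.2 give $|\partial_sf|\gtrsim mL|P_1(t)|$. The part on which $|f|\le1$ thus has length $\lesssim1/(mL|P_1(t)|)$. Integration in $t$ gives
$$0\le V-\mathrm{err}\lesssim1/m.$$
This is $o(k/m)$, so $m\cdot\mathrm{err}/N\to1$ in probability. The proof of Theorem 3.1 is complete. □

## 9. Conclusion

Under the assumptions of Section 2, exact separation of a chessboard sample needs of order $\log m/\log\log m$ pivots, and no more. The margin is determined to first order by two points at each corner. Almost all the support vectors lie elsewhere. They are shared equally, to first order, among the grid lines, and together carry a vanishing fraction of the multipliers. When the active corners are all central, the distances of the corner points from their corners survive in the leading term of the count.

The theorem is asymptotic, and the error terms in its proof decay very slowly. For the two sample sizes quoted in Section 1, $28k$ is about 101 and 117, against observed counts of 123 and 173, and we claim no numerical accuracy at such sizes. We have also not bounded the number of surplus pivots that the scheme of Fletcher and Zanghirati selects on its way to the solution. That question remains open, as do the corresponding laws for curved boundaries and in higher dimensions.

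## REFERENCES

P. Borwein and T. Erdélyi (1995), *Polynomials and Polynomial Inequalities*, Springer.

M. C. Campi and S. Garatti (2023), 'Compression, generalization and learning', *J. Mach. Learn. Res.* **24**. arXiv:2301.12767.

R. Dietrich, M. Opper and H. Sompolinsky (1999), 'Statistical mechanics of support vector networks', *Phys. Rev. Lett.* **82**, 2975–2978.

R. Fletcher and G. Zanghirati (2010), 'Binary separation and training support vector machines', *Acta Numerica* **19**, 121–158.

S. Garatti and M. C. Campi (2022), 'Risk and complexity in scenario optimization', *Math. Program.* **191**, 243–279.

W. J. Gordon (1971), 'Blending-function methods of bivariate and multivariate interpolation and approximation', *SIAM J. Numer. Anal.* **8**, 158–177.

S. Hanneke and A. Kontorovich (2026), Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

D. Hsu, V. Muthukumar and J. Xu (2021), On the proliferation of support vectors in high dimensions. In *Proc. AISTATS*. arXiv:2009.10670.

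C. Itzykson and J.-B. Zuber (1980), 'The planar approximation II', *J. Math. Phys.* **21**, 411–421.

H. Jiang (2026), Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

J. Paccolat, S. Spigler and M. Wyart (2021), 'How isotropic kernels perform on simple invariants', *Mach. Learn. Sci. Technol.* **2**. arXiv:2006.09754.

I. Steinwart (2004), Sparseness of support vector machines: Some asymptotically sharp bounds. In *Advances in Neural Information Processing Systems*, Vol. 16, The MIT Press.

I. Steinwart, D. Hush and C. Scovel (2006), 'An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels', *IEEE Trans. Inform. Theory* **52**, 4635–4643.
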